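\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf Smoothed Quantiles of Discrete Risks on Infinite Domains:
A Short Proof and a Corrected Covariance}

\vspace{5mm}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small
{\bf\em Abstract\/}.
Yu, Brazauskas, and Zitikis (2023) stated that the smoothed sample
quantiles of a discrete risk, truncated at $k$ sample standard deviations
from the sample mean, are consistent and jointly asymptotically normal.
We derive both properties from one exact identity: in all sufficiently
large samples, the estimation error is a convergent matrix times an
average of bounded i.i.d.~vectors. Neither the earlier theory for finite
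domains nor a theorem on estimated parameters is needed, and consistency
is obtained in the almost sure sense. The identity also shows that the
covariance in the original statement must be divided by the probability
that survives truncation. Equivalently, the original formula is correct
when the sample size is replaced by the number of retained observations.

\medskip

{\bf\em Keywords\/}. Asymptotic Normality; Claim Counts; Smoothed
Quantiles; Strong Consistency; Truncation.
}
\end{quote}

\section{Introduction and Motivation}
\label{sec:intro}

The Value-at-Risk of a claim count is a step function of the probability
level, so a small change in the level or in the data can make it jump.
One remedy is to replace it by an average of the possible losses, with
weights taken from a beta distribution. Such weights go back to
\citet{s77} and \citet{hd82}. \citet{wh11} used them for discrete
distributions on finite domains and proved consistency and asymptotic
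normality at a single level. \citet{br23} treated several levels jointly
and proposed to handle infinite domains by a data-driven truncation.
\citet{ybz23}, henceforth YBZ, redesigned that truncation and gave the
corresponding limit theorem, their Theorem~2.1.

The proof in YBZ is the only one we know of. It introduces an auxiliary
estimator with known truncation points and refers, for the limit theory
of that estimator, to the proof of \citet[Theorem~3.1]{br23}. It then
obtains consistency by continuous mapping, and transfers normality to the
actual estimator by a generalized Slutsky theorem
\citep[Section~13.1.2]{d04}.

We keep one observation from that proof: the sample truncation points
converge to limits that are not integers. It implies that the sample
eventually selects \emph{exactly} the same integers as the population,
and so there is nothing to transfer. The estimation error can then be
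written down explicitly, and both parts of the theorem are read off from
the resulting identity~\eqref{identity}.

The statement itself needs one correction. YBZ give the asymptotic
covariance as $\mathbf{HDH}'/n$, with the matrices recalled in
Theorem~\ref{main} below. The true value is $\mathbf{HDH}'/(nm)$, where
$m$ is the probability of the truncation interval. On an infinite domain
$m<1$, so the printed formula is false unless it is zero, although the
difference is small for the large $k$ that YBZ recommend. We prove the
theorem with this correction, for all distributions and levels covered by
their design, and with no additional assumptions.

The devices we use are classical. Summation by parts gives the distortion
form of a risk measure \citep[e.g.,][]{jz03}. Writing the error of a ratio
as a sum of centered terms is routine in survey sampling \citep{c77}.
Replacing a derivative by a difference quotient is Carath\'eodory's view
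of differentiability \citep{k91} and underlies the delta method. That a
consistently made discrete choice leaves pointwise limit laws unchanged
is well known in model selection \citep{p91}. Our contribution is to
combine them into a short, complete proof, and to correct the covariance.

Section~\ref{sec:risks} contains the definitions, the theorem, and its
proof. Section~\ref{sec:examples}, on which the proof does not depend,
examines the factor $1/m$ and the condition on the truncation points.
Section~\ref{sec:summary} concludes.

\section{Smoothed Discrete Risks}
\label{sec:risks}

\subsection{Finite Domains}

Let a distribution on the points $y_1<\cdots<y_d$ have cumulative
probabilities $0=F_0\le F_1\le\cdots\le F_d=1$. For $u\in(0,1)$, let
$B_{u,d}$ and $b_{u,d}$ be the beta c.d.f.~and density with parameters
$(d+1)u$ and $(d+1)(1-u)$. The smoothed $u^{\rm th}$ quantile of
\citet{wh11} is
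\begin{equation}
\label{Q}
\sum_{j=1}^{d}\big(B_{u,d}(F_j)-B_{u,d}(F_{j-1})\big)\,y_j
~=~
y_d+\sum_{j=1}^{d-1}(y_j-y_{j+1})\,B_{u,d}(F_j).
\end{equation}
The equality follows by collecting the coefficients of each
$B_{u,d}(F_j)$ and using $B_{u,d}(0)=0$ and $B_{u,d}(1)=1$.

\subsection{Infinite Domains}
\label{sec:design}

Let $Y$ have mean $\mu$ and finite variance $\sigma^2$, and take its
values in a \emph{grid} $G\subset\mathbb{R}$, by which we mean a set with
finitely many points in each bounded interval. The design of YBZ is for
integer-valued risks. It uses $G=\mathbb{Z}$, or $G=\{0,1,2,\ldots\}$ when
negative integers are discarded, as in their bootstrap algorithm. A
general grid covers both conventions at once.

Let $Y_1,Y_2,\ldots$ be independent copies of $Y$, and let $\overline{Y}$
and $S^2$ be the sample mean and variance of the first $n$ of them. Fix
$k>0$. The construction has three parts.
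\begin{enumerate}
\item \emph{Truncation points.} Put
\[
L=\mu-k\sigma,\qquad U=\mu+k\sigma,\qquad
\widehat{L}=\overline{Y}-kS,\qquad \widehat{U}=\overline{Y}+kS,
\]
where $k$ is such that $L,U\notin G$. This is the non-integrality
requirement in the first part of the YBZ design, which their proof also
uses. Section~\ref{sec:endpoints} shows that it cannot be dropped.

\item \emph{Windows.} Put
\[
W=G\cap[L,U]=\{y_1<\cdots<y_d\},\qquad
\widehat{W}=G\cap[\widehat{L},\widehat{U}]
=\{\widehat{y}_1<\cdots<\widehat{y}_{\widehat{d}}\}.
\]
The retained probability and the number of retained observations are
\[
m=\mathbf{P}\{Y\in W\},\qquad
N_n=\sum_{t=1}^n\mathbf{1}\{Y_t\in\widehat{W}\}.
\]

\item \emph{Truncated distributions.} Put
\[
F^*_j=\mathbf{P}\{Y\le y_j\mid Y\in W\},\qquad
\widehat{F}^*_j=\frac{1}{N_n}\sum_{t=1}^n
\mathbf{1}\{Y_t\in\widehat{W},\;Y_t\le\widehat{y}_j\}.
\]
The first definition presupposes $m>0$, which Chebyshev's inequality
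guarantees when $k>1$.
\end{enumerate}

The population quantile $Q_*(u)$ is expression~\eqref{Q} computed from
$d$, $y_j$, and $F^*_j$. Its estimator $\widehat{Q}_*(u)$ is the same
expression computed from $\widehat{d}$, $\widehat{y}_j$, and
$\widehat{F}^*_j$, and is set to $0$ if $N_n=0$. In the notation of YBZ,
our $d$, $y_j$, $F^*_j$, and $Q_*$ are $d_k$, $y_{j:d_k}$, $F^*_{j(k)}$,
and $Q_*^{(k)}$. They condition the sample on $(\widehat{L},\widehat{U}]$
instead of $[\widehat{L},\widehat{U}]$. This matters only if
$\widehat{L}\in G$, which almost surely (a.s.) happens for only finitely
many $n$, because $\widehat{L}\to L\notin G$ a.s.

\subsection{Theoretical Foundations}

For levels $0<u_1<\cdots<u_l<1$, write
\[
\mathbf{Q}=\big(Q_*(u_1),\ldots,Q_*(u_l)\big)',\qquad
\widehat{\mathbf{Q}}=
\big(\widehat{Q}_*(u_1),\ldots,\widehat{Q}_*(u_l)\big)'.
\]
We use three textbook facts \citep[see, e.g.,][Chapter~2]{v98}. By the
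strong law, averages of i.i.d.~integrable vectors converge a.s.~to their
mean. By the central limit theorem, $\sqrt{n}$ times the average of $n$
i.i.d.~centered vectors with covariance $\boldsymbol{\Sigma}$ converges in
law to $\mathcal{N}(\mathbf{0},\boldsymbol{\Sigma})$, which may be
singular. By Slutsky's lemma, if $\mathbf{X}_n\to\mathbf{X}$ in law and
$\mathbf{M}_n$ converges in probability to a constant matrix $\mathbf{M}$,
then $\mathbf{M}_n\mathbf{X}_n+o_{\mathbf{P}}(1)\to\mathbf{MX}$ in law.

\begin{theorem}
\label{main}
Under the design of Section~\ref{sec:design}, as $n\to\infty$,
\begin{enumerate}[label=\rm(\roman*)]
\item\label{part-i}
$\widehat{\mathbf{Q}}\to\mathbf{Q}$ almost surely, and hence in
probability;
\item\label{part-ii}
$\displaystyle
\sqrt{n}\,\big(\widehat{\mathbf{Q}}-\mathbf{Q}\big)\to
\mathcal{N}\Big(\mathbf{0},\,\frac{1}{m}\,\mathbf{HDH}'\Big)$
~and~
$\displaystyle
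\sqrt{N_n}\,\big(\widehat{\mathbf{Q}}-\mathbf{Q}\big)\to
\mathcal{N}\big(\mathbf{0},\,\mathbf{HDH}'\big)$ in law.
\end{enumerate}
Here $\mathbf{D}$ is the symmetric $(d-1)\times(d-1)$ matrix with
$D_{ij}=F^*_i(1-F^*_j)$ for $i\le j$, and $\mathbf{H}$ is the
$l\times(d-1)$ matrix with $h_{ij}=(y_j-y_{j+1})\,b_{u_i,d}(F^*_j)$.
\end{theorem}

A beta density may be unbounded near $0$ or $1$, so we set
$b_{u,d}(0)=b_{u,d}(1)=0$. Any finite values give the same
$\mathbf{HDH}'$, since row $j$ and column $j$ of $\mathbf{D}$ vanish when
$F^*_j\in\{0,1\}$.

\begin{proof}
Let $\overline{\mathbf{Z}}$ be the average of the bounded i.i.d.~vectors
$\mathbf{Z}_1,\ldots,\mathbf{Z}_n$ with coordinates
\[
Z_{tj}=\mathbf{1}\{Y_t\in W\}\,\big(\mathbf{1}\{Y_t\le y_j\}-F^*_j\big),
\qquad 1\le j\le d-1.
\]
Conditioning on $Y_t\in W$ gives $\mathbf{E}Z_{tj}=0$ and
$\mathbf{E}Z_{ti}Z_{tj}=m(F^*_i-F^*_iF^*_j)$ for $i\le j$. Thus
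$\mathbf{Z}_t$ is centered and has covariance $m\mathbf{D}$.

The strong law for $Y_t$ and $Y_t^2$ gives
$(\widehat{L},\widehat{U})\to(L,U)$ a.s. Since $L$ and $U$ lie at a
positive distance from $G$, a.s.~we have $\widehat{W}=W$ for all large
$n$, and hence $N_n/n\to m>0$. Therefore, the event
$A_n=\{\widehat{W}=W,\;N_n\ge1\}$ a.s.~occurs for all large $n$.

On $A_n$ we have $\widehat{d}=d$, $\widehat{y}_j=y_j$, and, by the
definition of $\widehat{F}^*_j$,
\begin{equation}
\label{ratio}
\widehat{F}^*_j-F^*_j=\frac{n}{N_n}\,\overline{Z}_j .
\end{equation}
On the same event, form $\mathbf{H}_n$ from $\mathbf{H}$ by replacing
$b_{u_i,d}(F^*_j)$ with
\[
\frac{B_{u_i,d}(\widehat{F}^*_j)-B_{u_i,d}(F^*_j)}
{\widehat{F}^*_j-F^*_j}
\qquad\text{whenever }\widehat{F}^*_j\ne F^*_j .
\]
Subtracting the population version of the right-hand side of~\eqref{Q}
from the sample version, and using~\eqref{ratio}, we obtain the exact
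identity
\begin{equation}
\label{identity}
\widehat{\mathbf{Q}}-\mathbf{Q}
=\frac{n}{N_n}\,\mathbf{H}_n\,\overline{\mathbf{Z}}
\qquad\text{on }A_n .
\end{equation}

By the strong law, $\overline{\mathbf{Z}}\to\mathbf{0}$ a.s., so
$\widehat{F}^*_j\to F^*_j$ a.s.~by~\eqref{ratio}. It follows that
$\mathbf{H}_n\to\mathbf{H}$ a.s. Indeed, in a column with $0<F^*_j<1$ this
is the definition of the derivative. In any other column, $Z_{tj}$ has
mean and variance zero, so $\widehat{F}^*_j=F^*_j$ a.s.~on $A_n$ and
nothing was replaced.

The matrix multiplying $\overline{\mathbf{Z}}$ in~\eqref{identity} thus
tends a.s.~to $\mathbf{H}/m$, and part~\ref{part-i} follows. Moreover,
$\mathbf{P}(A_n)\to1$ and
$\sqrt{n}\,\overline{\mathbf{Z}}\to\mathcal{N}(\mathbf{0},m\mathbf{D})$ in
law. By Slutsky's lemma, $\sqrt{n}\,(\widehat{\mathbf{Q}}-\mathbf{Q})$ has
a centered normal limit with covariance
$(\mathbf{H}/m)(m\mathbf{D})(\mathbf{H}/m)'=\mathbf{HDH}'/m$. Multiplying
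by $\sqrt{N_n/n}\to\sqrt{m}$ completes part~\ref{part-ii}.
\end{proof}

The proof does not need the support to be infinite. When $G$ is a finite
support and $k$ is so large that $W=G$, we have $m=1$, and the
finite-domain theorem appears as a special case.

The form of the windows was used only to show that $\widehat{W}=W$
eventually. Hence the argument also covers the earlier design of
\citet{br23}, as described in equations (2.4)--(2.7) of YBZ. They moved
away from that design because its rounding stood in the way of a proof.

\begin{corollary}
Let $Y$ be a non-negative integer-valued risk with finite variance, and
let $L,U\notin\mathbb{Z}$. Redefine $W$ as the set of integers from
$\max\{0,\lfloor L\rfloor\}$ to $\lfloor U\rfloor+1$, and $\widehat{W}$
likewise from $\widehat{L}$ and $\widehat{U}$. If $m>0$, then the
conclusions of Theorem~\ref{main} hold for these windows.
\end{corollary}

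\begin{proof}
The floor function is constant near $L$ and near $U$, so
a.s.~$\widehat{W}=W$ for all large $n$. The rest of the proof is
unchanged.
\end{proof}

\section{Claim Count Examples}
\label{sec:examples}

We now compare Theorem~\ref{main} with the statement in YBZ, looking first
at the covariance (Section~\ref{sec:factor}) and then at the choice of $k$
(Section~\ref{sec:endpoints}).

\subsection{The Covariance and a ZIP Distribution}
\label{sec:factor}

Suppose that $Y$ has infinite support. Then $m<1$, because $W$ is finite.
If $W$ contains just one atom of $Y$, then $\mathbf{D}=\mathbf{0}$ and the
two covariance formulas agree. Otherwise $0<F^*_j<1$ for some $j$. The
entries of $\mathbf{H}$ are non-positive and those of $\mathbf{D}$ are
non-negative, so
\[
(\mathbf{HDH}')_{ii}\ge h_{ij}^2\,F^*_j(1-F^*_j)>0
\qquad\text{for every } i .
\]
Since limits in law are unique, Theorem~\ref{main} rules out the
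covariance $\mathbf{HDH}'/n$ in all these cases. The reason is that the
truncated sample has $N_n\approx nm$ observations, whereas the reduction
to finite domains in YBZ counts $n$.

For a numerical instance, take the zero-inflated Poisson (ZIP) model of
YBZ,
\[
\mathbf{P}\{Y=0\}=0.8,\qquad
\mathbf{P}\{Y=j\}=\frac{0.2}{(e-1)\,j!},\quad j\ge1,
\]
with $G=\{0,1,2,\ldots\}$ and $k=\pi$. Then $L\approx-1.98$ and
$U\approx2.61$, so $W=\{0,1,2\}$ and
\[
m\approx0.97459,\qquad F^*_1\approx0.82086,\qquad F^*_2\approx0.94029 .
\]
At the single level $u=0.75$ the beta density is $3x^2$, which gives
$\mathbf{HDH}'\approx1.522$. This is the limiting value reported in
Tables~3.2 and~4.2 of YBZ. The correct value is
$\mathbf{HDH}'/m\approx1.561$.

For every $k>1$, Chebyshev's inequality gives $1/m\le k^2/(k^2-1)$. With
$k=\pi^3$, which YBZ use in their data analysis, the correction raises
variances by less than $0.11\%$.

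\subsection{The Truncation Points and a Poisson Distribution}
\label{sec:endpoints}

YBZ seek to make the truncation points non-integer by taking $k$
irrational. Their choices $k=\pi,\pi^2,\pi^3$ achieve this whenever $\mu$
and $\sigma>0$ are algebraic numbers. In general, however, it is the
condition $L,U\notin G$ that is needed, and irrationality of $k$ is no
substitute for it.

Fix any $k>1$, and let $Y$ be Poisson with the mean $\lambda$ that solves
$\lambda+k\sqrt{\lambda}=1$. Then $0<\lambda<1/2$, so $U=1$ and
$L=2\lambda-1\in(-1,0)$. On either of the two integer grids, $W=\{0,1\}$
and
\[
Q_*(u)=1-B_{u,2}\big(1/(1+\lambda)\big)>0 .
\]
We have $S^2=n^{-1}\sum_{t=1}^n(Y_t-\lambda)^2+O_{\mathbf{P}}(1/n)$ and
$S-\sqrt{\lambda}=(S^2-\lambda)/(S+\sqrt{\lambda})$. By the central limit
theorem and Slutsky's lemma, $\sqrt{n}\,(\widehat{U}-1)$ therefore has a
centered normal limit with variance
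\[
\mathrm{Var}\Big(Y+\frac{k}{2\sqrt{\lambda}}\,(Y-\lambda)^2\Big).
\]
This variance is positive, since a quadratic takes each value at most
twice. Hence $\mathbf{P}\{\widehat{U}<1\}\to1/2$. As
$(\widehat{L},\widehat{U})\to(L,1)$ a.s., it follows that
$\mathbf{P}\big\{\widehat{W}=\{0\}\big\}\to1/2$. On that event
$\widehat{Q}_*(u)=0$, so the estimator is not consistent.

\section{Summary and Concluding Remarks}
\label{sec:summary}

We have proved strong consistency and joint asymptotic normality of
smoothed quantiles for truncated discrete risks. The sample window
eventually equals the population window, and from then on the estimation
error is given exactly by identity~\eqref{identity}. The strong law turns
this identity into consistency, and the central limit theorem turns it
into normality.

In practice, standard errors should be computed from $\mathbf{HDH}'/N_n$
instead of $\mathbf{HDH}'/n$. Like the theorem of YBZ, the result concerns
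a fixed distribution and a fixed $k$. When $L$ or $U$ is close to a grid
point, a large sample may be needed before the window settles.

\end{document}
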